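# How Strong Must a Feed-Forward Layer Be to Undo Token Collapse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-attention pulls tokens into a single cluster. We determine how strong a feed-forward layer must be to pull them out again. For identity attention matrices the answer is
$$k_c(\beta)=\max_{\theta}\frac{\sin\theta}{1+e^{\beta(1-\cos\theta)}}$$
in every dimension $d\ge3$. At or below this amplitude, a collapsed prompt stays collapsed, whatever the width, depth and activation. Above it, one ReLU network can send any finite collection of long prompts with distinct tokens exactly to arbitrary distinct targets. The threshold is less than half the operator norm of the value matrix and is asymptotically $0.393/\sqrt\beta$.

## 1 Introduction

A deep transformer can be modeled as a system of particles on a sphere, with depth as time [10]. Following Maranzatto, Akkoc and Ulukus [14], we keep the feed-forward layer in the model:
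$$\dot x_i=\mathsf P_{x_i}\Big(\frac1{Z_i}\sum_{j=1}^n e^{\beta\langle x_i,Ax_j\rangle}Vx_j\Big)+u_{x_i}(t),\qquad u_x(t)=\mathsf P_x\sum_{l=1}^{\ell}w_l(t)\,\sigma\big(a_l(t)x+b_l(t)\big).\tag{FSA}$$
The tokens $x_i$ lie on $\mathbb S^{d-1}$, $\mathsf P_x=I-xx^\top$, and $Z_i=\sum_je^{\beta\langle x_i,Ax_j\rangle}$. The weights are $w_l,a_l\in\mathbb R^{d\times d}$ and $b_l\in\mathbb R^d$, and $\sigma$ acts on each coordinate. We call $\sup_{x,t}\|u_x(t)\|$ the *amplitude* of the feed-forward layer.

It is shown in [14] that any amplitude above $\|V\|_{\rm op}$ can force consensus near a target. The same paper points out that consensus is undesirable, and finds that many trained layers fall below its bound. In the standard case $A=V=I$, moreover, consensus arrives without any help [7, 10]. We therefore ask the opposite question. *What amplitude is needed to leave consensus, and where can the tokens go once they have left?*

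Three lines of work are close to this question.

- **Interpolation and controllability** theorems [1, 2, 11, 15] are free to adjust the attention matrices or their gains. If attention is frozen, one can overpower the interaction, as is done in [14] and for swarms in [5]. For long prompts, cancelling attention in every configuration takes amplitude close to $\|V\|_{\rm op}$.
- **The effect of the feed-forward layer on clustering** has been studied through stationary states [3] and sufficient conditions for invariant regions [17]. Isobe, Inoue and Imaizumi [13] show that training can induce an escape from clustering in a noisy model. These works do not identify a critical amplitude.
- **For the Kuramoto model**, Dörfler and Bullo [8] give a tight condition for phase cohesiveness. It corresponds to the case $d=2$, $\beta=0$ of part (b) below.

For $\beta>0$ define
$$f(\theta)=\frac{\sin\theta}{1+e^{\beta(1-\cos\theta)}},\qquad k_c=k_c(\beta)=\max_{0\le\theta\le\pi}f(\theta)=f(\theta_c),\qquad\theta_c\in(0,\pi/2).$$
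When $A=V=I$, $f(\theta)$ is the force on each of two equal clusters at angle $\theta$. For a configuration $X=(x_1,\dots,x_n)$, let $R(X)$ be the angular radius of the smallest spherical cap containing it.

**Theorem 1.1.** *Let $d\ge3$, $\beta>0$ and $V=I$.*

*(a) Let $A=I$ and $k>k_c$. There is $n_0=n_0(d,\beta,k)$ with the following property. Let $X^1,\dots,X^N$ be prompts of length at least $n_0$, and let $Y^1,\dots,Y^N$ be targets of the same lengths. Assume that no point occurs twice among the prompt tokens, or twice among the target tokens. Then there are $T<\infty$ and one ReLU feed-forward layer, with piecewise continuous weights and amplitude at most $k$, for which (FSA) sends each $X^\alpha$ to $Y^\alpha$ at time $T$.*

*(b) Conversely, let $n\ge2$, let $\|A(t)\|_{\rm op}\le1$, and take any feed-forward layer of amplitude at most $k$. Then, for almost every $t$ at which $0<R<\pi/2$,*
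$$\dot R\le k-f(2R).\tag{1.1}$$
*If $k\le k_c$ and $R(0)\le\theta_c/2$, then $R(t)\le\theta_c/2$ for all $t\ge0$.*

Thus long prompts have no intermediate regime: a layer that can separate two equal clusters can produce every configuration. This includes targets at which the attention force is nearly $1$, far above $k$. Such targets cannot be held, but they can be hit at time $T$.

The weights in (a) are fitted to the data set, as in other interpolation theorems, whereas the stronger field of [14] serves almost every prompt at once. Remarks 3.1–3.3 treat repulsive attention, other value matrices, and the need for long prompts.

## 2 Holding Tokens Against Self-Attention

Until the proof of (b), we take $A=V=I$. For a probability measure $\mu$ on the sphere, put
$$Z_\mu(x)=\int e^{\beta\langle x,y\rangle}d\mu(y),\qquad F_\mu(x)=\frac{\nabla Z_\mu(x)}{\beta Z_\mu(x)},$$
where $\nabla$ is the spherical gradient. Write $F_X$ when $\mu=\mu_X$ is the empirical measure of $X$. The attention term in (FSA) is then $F_X(x_i)$. With $W_1$ the Wasserstein distance and $C=C(\beta)$,
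$$\|F_\mu(x)-F_\nu(y)\|\le C\big(\|x-y\|+W_1(\mu,\nu)\big).\tag{2.1}$$

Fix $k>0$. We first give each token its own control, and build the network afterwards. Write $X\rightsquigarrow Y$ if some piecewise $C^1$ path from $X$ to $Y$ satisfies
$$\sup_t\max_i\|\dot x_i(t)-F_{X(t)}(x_i(t))\|<k.\tag{2.2}$$
The configurations that can be held still form the open set
$$U=\{X:\max_i\|F_X(x_i)\|<k\}.$$
If $X$ and $Y$ lie in the same component of $U$, then $X\rightsquigarrow Y$: traverse a path in $U$ slowly. This is the quasi-static method of control theory [6].

Let $E(X)=\sum_{i,j}e^{\beta\langle x_i,x_j\rangle}$. Since $F_X(x_i)$ is a positive multiple of $\nabla_{x_i}E$, this energy increases strictly along nonconstant uncontrolled trajectories.

**Lemma 2.1.** *Every configuration can reach a local maximum of $E$, and can be reached from a local minimum of $E$.*

*Proof.* Let $\mathcal R$ be the set reachable from $X$, and let $X'$ maximize $E$ on $\overline{\mathcal R}$. This closure is invariant under the uncontrolled flow, so $X'$ is an equilibrium. Hence a connected neighborhood of $X'$ lies in $U$. It meets $\mathcal R$, so it is contained in $\mathcal R$. Thus $X'$ is a reachable local maximum. The second claim follows by reversing time. ∎

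The task is therefore to join the local maxima to the local minima inside $U$. Our tool is a convexity property: the force of a mixture of two measures is, at each point, a convex combination of their forces.

**Lemma 2.2.** *For each $\epsilon>0$, the following holds for all sufficiently large $n$. If $K\subset\mathbb S^{d-1}$ is path-connected, $X,Y\in K^n$, and $\|F_X\|,\|F_Y\|\le k-\epsilon$ on all of $K$, then $X$ and $Y$ lie in the same component of $U$.*

*Proof.* Partition the sphere into $M$ cells of diameter at most $\delta$. Sort the indices into classes according to the cells containing $x_i$ and $y_i$. In a class of size $m$, give the members the labels $1/m,2/m,\dots,1$. Move the tokens from $x_i$ to $y_i$ inside $K$, one at a time, in order of label.

While a token labeled $\tau$ is moving, each class of size $m$ has between $\tau m-1$ and $\tau m$ members already moved. The empirical measure is thus within $O(\delta+M^2/n)$ of $(1-\tau)\mu_X+\tau\mu_Y$, whose force on $K$ is at most $k-\epsilon$. Choose $\delta$ small, then $n$ large, and apply (2.1). ∎

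We need connected sets that grow from low to full dimension and on which the force can be kept small. The next proposition supplies them and is the main step of the paper.

**Proposition 2.3.** *Let $p\ge1$ and $0\le\gamma\le\pi/2$. The band*
$$K=\{(y\cos\psi,\ \sin\psi):y\in\mathbb S^p,\ |\psi|\le\gamma\}\subset\mathbb S^{p+1}$$
*carries a probability measure $\mu$ with $\|F_\mu\|\le k_c$ on all of $K$.*

To reach the first band we use a spherical analogue of Hamilton's gradient estimate for the heat equation [12].

**Lemma 2.4.** *On a sphere of any dimension, $\|\nabla Z_\mu(x)\|\le\beta k_c\,(Z_\mu(x)+\max Z_\mu)$.*

*Proof.* Let $m=Z_\mu(x)^{-1}\int ye^{\beta\langle x,y\rangle}d\mu$, so that $F_\mu(x)=\mathsf P_xm$. Write $\|F_\mu(x)\|=\sin\theta$ with $\theta\in[0,\pi/2]$. Since $\|m\|\le1$, we have $\langle m,x\rangle\le\cos\theta$. Let $x'$ lie at angle $\theta$ from $x$ in the direction of $F_\mu(x)$. Then
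$$\langle m,x'-x\rangle\ge\sin^2\theta-\cos\theta(1-\cos\theta)=1-\cos\theta.$$
Jensen's inequality gives $Z_\mu(x')\ge Z_\mu(x)e^{\beta(1-\cos\theta)}$. The claim now follows from $f(\theta)\le k_c$. ∎

Finally, let $c_0=\max_{z\ge0}z/(1+e^{z^2/2})\le1/2$, attained at $z_0$. The equation for the maximizer gives
$$z_0^2=1+e^{-z_0^2/2}<2,\qquad c_0z_0e^{z_0^2/2}=1.\tag{2.3}$$
We have
$$\frac{c_0}{\sqrt{\beta+1}}\le k_c\le\frac{c_0}{\sqrt\beta}\qquad(\beta\ge1).\tag{2.4}$$
The upper bound follows from $1-\cos\theta\ge\frac12\sin^2\theta$. For the lower bound, choose $\theta$ with $\beta(1-\cos\theta)=z_0^2/2$. Then $\sin^2\theta\ge\frac{z_0^2}{\beta}(1-\frac1{2\beta})\ge\frac{z_0^2}{\beta+1}$.

## 3 Proof of Theorem 1.1

**Existence of an interpolating control.**

We prove (a) assuming Proposition 2.3. Put $\epsilon=(k-k_c)/3$ and $\delta=\epsilon/C$, with $C$ from (2.1).

*Step 1: local maxima are consensus states.* This is known [7, 16], and we recall the argument. Move each $x_i$ along the geodesic with initial velocity $\mathsf P_{x_i}e_l$, where $e_1,\dots,e_d$ is the standard basis. Summed over $l$, the second derivatives of $t_{ij}=\langle x_i,x_j\rangle$ equal
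$$2(d-2+t_{ij}^2)-2(d-1)t_{ij}=2(1-t_{ij})(d-2-t_{ij}).$$
For $d\ge3$ this is positive unless $t_{ij}=1$. The exponential is increasing and convex, so all $t_{ij}=1$ at a local maximum. The consensus states form a connected subset of $U$.

*Step 2: local minima are nearly uniform.* At a local minimum $Y$, the Laplacian of $E$ is nonnegative. Separating the diagonal terms gives
$$\iint-\Delta_xe^{\beta\langle x,y\rangle}\,d\mu_Y(x)\,d\mu_Y(y)\le\frac{(d-1)\beta e^\beta}{n}.$$
The kernel $e^{\beta\langle x,y\rangle}$ has strictly positive coefficients in spherical harmonics. Hence the left side is a positive combination of the squared integrals of all nonconstant harmonics against $\mu_Y$.

It follows that along any sequence of local minima with $n\to\infty$, $\mu_Y$ tends to the uniform measure, whose force vanishes. For large $n$, every local minimum therefore has $\|F_Y\|\le k-\epsilon$ on the whole sphere.

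*Step 3: from consensus to a great circle.* Suppose the tokens are divided equally among the vertices of a regular $M$-gon on $\mathbb S^1$, where $M=1$ means consensus. Let $Z(\phi)$ be their potential on this circle, with a vertex at $\phi=0$. Its Fourier coefficients are nonnegative, so $Z(0)=\max Z$.

Rotate half of the tokens at each vertex through an angle $\alpha$ increasing from $0$ to $\pi/M$. By Lemma 2.4, every token feels a force of size
$$\frac{|Z'(\alpha)|}{\beta\,(Z(0)+Z(\alpha))}\le k_c.$$
The result is a regular $2M$-gon.

Repeat this $J$ times, with $J$ chosen so that the final polygon is within $\delta/2$, in $W_1$, of the uniform measure $\mu_0$ on $\mathbb S^1$. This defines $2^J$ trajectories. Distributing $n$ tokens among them as evenly as possible changes the measures, and hence the forces, by $O(2^J/n)$. So for large $n$, consensus is joined in $U$ to some $X_0\in(\mathbb S^1)^n$ with $W_1(\mu_{X_0},\mu_0)\le\delta$.

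*Step 4: from the circle to the sphere.* Widen a band around $\mathbb S^1$ until it fills $\mathbb S^2$, then a band around $\mathbb S^2$ until it fills $\mathbb S^3$, and so on. This gives a finite chain of path-connected bands
$$\mathbb S^1=K_0\subset K_1\subset\dots\subset K_m=\mathbb S^{d-1},$$
each within distance $\delta$ of the preceding one. For $j\ge1$, Proposition 2.3 gives a measure $\mu_j$ on $K_j$. Embedding a great subsphere in $\mathbb S^{d-1}$ does not change the force on it.

For large $n$, choose $X_j\in K_j^n$ with $W_1(\mu_{X_j},\mu_j)\le\delta$. By (2.1), both $F_{X_j}$ and $F_{X_{j+1}}$ have norm at most $k_c+2\epsilon=k-\epsilon$ on $K_{j+1}$. Lemma 2.2 joins $X_j$ to $X_{j+1}$. By Step 2, it also joins $X_m$ to every local minimum.

Thus, for $n\ge n_0$, all local maxima and minima lie in one component of $U$. By Lemma 2.1, $X\rightsquigarrow Y$ for all $X$ and $Y$, along a path that passes through consensus.

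*Step 5: one network for all prompts.* Choose such a path for each pair $(X^\alpha,Y^\alpha)$. By pausing at consensus, we may give them a common duration $T$. Let $i$ now run over the tokens of all prompts.

To remove collisions, replace $x_i(t)$ by the normalization of $x_i(t)+t(T-t)p_i$. For small $p_i\in\mathbb R^d$ this preserves (2.2) and the endpoints. If tokens $i$ and $j$ collide at a time $t\in(0,T)$, then
$$p_i=\frac{\lambda\big(x_j(t)+t(T-t)p_j\big)-x_i(t)}{t(T-t)}\quad\text{for some }\lambda>0.$$
For fixed $p_j$, the right side is a locally Lipschitz function of $(t,\lambda)$. Its range is a null set because $d\ge3$. Hence almost every small choice of the $p_i$ avoids all collisions.

By compactness, there is then $\varepsilon>0$ such that the caps $\{x:\langle x,x_i(t)\rangle\ge1-\varepsilon\}$ are disjoint at every time. Let $u_i(t)$ be $\dot x_i(t)$ minus the attention force from the token's own prompt. Use one ReLU neuron per token, with
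$$a_i=\varepsilon^{-1}e_1x_i(t)^\top,\qquad b_i=(1-\varepsilon^{-1})e_1,\qquad w_i=u_i(t)e_1^\top.$$
Neuron $i$ vanishes outside its cap, has norm at most $\|u_i\|<k$, and equals $u_i$ at $x_i$. The field is uniformly Lipschitz in $x$, so our paths are the unique solutions of (FSA). This proves (a).

**Measures that hold a band.**

We now prove Proposition 2.3. The uniform measure works for $\gamma=0$ and $\gamma=\pi/2$, so assume $0<\gamma<\pi/2$. If no suitable measure exists, duality produces a function that is too steep at the mirror image of its maximum. An estimate in the spirit of Lemma 2.4 rules this out.

*Step 1: a Bessel ratio.* Let $\Lambda(\xi)$ be the average of $e^{\xi y_1}$ over $y\in\mathbb S^p$, so that $\Lambda''+p\Lambda'/\xi=\Lambda$. For $\xi>0$, put $h=\Lambda'/\Lambda\in(0,1)$ and $v=\xi/h$. The derivative $h'=1-h^2-ph/\xi$ is a variance and hence positive. This gives $v>\xi+p/2$. We also have
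$$0<v'<1,\qquad v''>0.\tag{3.1}$$

The convexity is due to Simpson and Spector [18]; here is a short proof of (3.1). We have $\xi v'=\xi^2+(p+1)v-v^2$ and $v=p+1+\xi^2/(p+3)+O(\xi^4)$. Differentiating,
$$\xi v''=2\xi+(p-2v)v',\qquad\xi v'''=2(1-v'^2)+(p-1-2v)v''.$$
At a first point where $v'=1$, the first identity gives $v''<0$, which is impossible. At a first zero of $v''$, the second gives $v'''>0$, which is also impossible.

Set $\kappa=c_0/\sqrt\beta$. Then
$$\kappa\,h(\beta)\le k_c.\tag{3.2}$$
For $\beta\ge1$ this follows from (2.4), since $h'>0$ implies $h(\beta)^2\le\beta/(\beta+1)$. For $\beta\le1$, use $v\ge2$ to get $\kappa h(\beta)\le1/4<f(\pi/2)$.

*Step 2: duality.* For latitudes $\phi,\psi\in[-\gamma,\gamma]$, write
$$\rho=\cos\phi,\quad\zeta=\sin\phi,\quad r=\cos\psi,\quad s=\sin\psi,\quad\xi=\beta\rho r,\quad\xi_0=\beta r^2.$$
The uniform measure on latitude $\psi$ has potential $H(\phi,\psi)=e^{\beta\zeta s}\Lambda(\xi)$ at latitude $\phi$. We seek $\mu$ among the even mixtures of these measures. Its potential $Z(\phi)$ is even, so it suffices to arrange $Z'\le\beta k_cZ$ on $[-\gamma,\gamma]$.

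Suppose this is impossible. The minimax theorem for a continuous payoff on a product of compact sets gives a probability measure $\eta$ on $[-\gamma,\gamma]$ such that
$$\sum_\pm\int(\partial_\phi H-\beta k_cH)(\phi,\pm\psi)\,d\eta(\phi)>0\qquad\text{for all }\psi\in[0,\gamma].$$
Define $g_\phi(\psi)=r^pe^{\beta\zeta s}\Lambda'(\xi)>0$ and $G=\int g_\phi\,d\eta$. The equation for $\Lambda$ and the monotonicity of $h$ give
$$g_\phi'(\psi)=\beta r^pe^{\beta\zeta s}\big(\zeta r\Lambda'(\xi)-\rho s\Lambda(\xi)\big)=-r^p\partial_\phi H,\qquad r^pH\ge\frac{g_\phi}{h(\beta)}.$$
With (3.2), we obtain
$$-G'(\psi)-G'(-\psi)>\beta\kappa\big(G(\psi)+G(-\psi)\big),\qquad0\le\psi\le\gamma.\tag{3.3}$$

*Step 3: a change of weight.* Let $\omega>0$ be even, with $(\log\omega)'=-\tan\psi\,(v(\xi_0)-\xi_0)$. It is decreasing for $\psi\ge0$. Put $q_\phi=g_\phi/\omega$ and $Q=G/\omega$.

By (3.3), $D(\psi)=G(-\psi)-G(\psi)$ is increasing, hence nonnegative, on $[0,\gamma]$. Therefore $(D/\omega)'\ge D'/\omega$, so $Q$ also satisfies (3.3). Moreover $Q(-\psi)\ge Q(\psi)$ for $\psi\ge0$.

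The weight is chosen to control the logarithmic slope
$$L_\phi(\psi):=-\frac{q_\phi'(\psi)}{\beta q_\phi(\psi)}=r(s-\zeta)+\frac{\tan\psi}{\beta}\big(v(\xi)-v(\xi_0)\big).$$
By (3.1) and the mean value theorem,
$$L_\phi(\psi)=s\tilde\rho-r\zeta,\tag{3.4}$$
where $\tilde\rho$ lies between $r$ and $\rho$ and depends only on them. So $L_\phi(\psi)$ lies between $r(s-\zeta)$ and $\sin(\psi-\phi)$. In particular,
$$L_\phi(\psi)\text{ lies between }0\text{ and }\psi-\phi.\tag{3.5}$$

Differentiating in $\psi$ and using $v(\xi)-v(\xi_0)\le(\xi-\xi_0)v'(\xi)$,
$$\begin{aligned}L_\phi'&=1-2s^2+s\zeta+\frac{v(\xi)-v(\xi_0)}{\xi_0}-\frac{s^2\rho}{r}v'(\xi)+2s^2v'(\xi_0)\\&\le1+s\zeta-(1-\rho r)v'(\xi)-2s^2\big(1-v'(\xi_0)\big).\end{aligned}$$
Hence
$$L_\phi'(\psi)\le1+s\zeta\ \text{ always},\qquad L_\phi'(\psi)\le1\ \text{ if }0\le\phi\le\psi.\tag{3.6}$$
For the second bound, use $1-\rho r\ge s\zeta$, $\ 0\le s\zeta\le s^2$ and $v'(\xi)\ge v'(\xi_0)$.

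The maximum of $Q$ on $[-\gamma,\gamma]$ is attained at some point $-\psi_1\le0$. By (3.5), $Q'(-\gamma)\ge0$, so $Q'(-\psi_1)=0$ even if $\psi_1=\gamma$. Inequality (3.3) for $Q$ now reads
$$-Q'(\psi_1)>\beta\kappa\big(Q(\psi_1)+\max Q\big).\tag{3.7}$$
Put $\vartheta=z_0/\sqrt\beta$. We contradict (3.7) in two cases.

*Step 4: the case $2\psi_1\ge\vartheta$.* Let $\psi_2=\psi_1-\vartheta\ge-\psi_1$. We claim that for $\phi<\psi_1$,
$$\int_{\psi_2}^{\psi_1}L_\phi(\psi)\,d\psi\ge\vartheta L_\phi(\psi_1)-\frac{\vartheta^2}2.\tag{3.8}$$

If $\phi>0$, then $L_\phi(\psi)\ge L_\phi(\psi_1)-(\psi_1-\psi)$ for all $\psi\le\psi_1$. This follows from (3.6) when $\psi\ge\phi$, and from (3.5) when $\psi<\phi$. Integrating gives (3.8).

If $\phi\le0$, integrate by parts and use the first bound in (3.6):
$$\int_{\psi_2}^{\psi_1}L_\phi\,d\psi\ge\vartheta L_\phi(\psi_1)-\frac{\vartheta^2}2-\zeta\int_{\psi_2}^{\psi_1}(\psi-\psi_2)\sin\psi\,d\psi.$$
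The last integral is nonnegative, as one sees by pairing each negative $\psi$ with $-\psi$. Since $\zeta\le0$, (3.8) follows.

By (2.3), the line $L\mapsto L-\kappa$ is tangent at $L=\vartheta$ to the convex function $L\mapsto\kappa e^{\beta(\vartheta L-\vartheta^2/2)}$. So (3.8) implies
$$\big(L_\phi(\psi_1)-\kappa\big)\,q_\phi(\psi_1)\le\kappa\,q_\phi(\psi_2).$$
This also holds for $\phi\ge\psi_1$, where the left side is negative. Integrating against $\eta$ contradicts (3.7).

*Step 5: the case $2\psi_1<\vartheta$.* Now let $r=\cos\psi_1$ and $s=\sin\psi_1$. Let $\mathbb E$ denote the average over $\phi$ with respect to $q_\phi(\psi_1)\,d\eta/Q(\psi_1)$, and put
$$\bar L=\mathbb E\,L_\phi(\psi_1)=-\frac{Q'(\psi_1)}{\beta Q(\psi_1)}.$$
Note that $q_\phi(\psi_1)=e^{2\beta s\zeta}q_\phi(-\psi_1)$. By (3.5), $L_\phi(-\psi_1)\big(e^{2\beta s\zeta}-e^{-2\beta s^2}\big)\le0$. Integrating against $q_\phi(-\psi_1)\,d\eta$ and using $Q'(-\psi_1)=0$ gives $\mathbb E\,L_\phi(-\psi_1)\le0$. By (3.4), $L_\phi(\psi_1)-L_\phi(-\psi_1)\le2s$. Hence $\bar L\le2s$.

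Next,
$$\frac{\max Q}{Q(\psi_1)}=\mathbb E\,e^{-2\beta s\zeta}\ge e^{2\beta s(\bar L-s)}.$$
For $\bar L\le s$ this holds because the left side is at least $1$. For $\bar L>s$, (3.4) gives $-\mathbb E\zeta\ge\bar L-s$, and Jensen's inequality applies.

Thus (3.7) implies $\Phi(\bar L)>0$, where $\Phi(L)=L-\kappa\big(1+e^{2\beta s(L-s)}\big)$. Since $2s<\vartheta$, (2.3) shows that $\Phi'\ge0$ for $L\le2s$. Also $\Phi(2s)\le0$ by the definition of $c_0$. So $\Phi(\bar L)\le0$, a contradiction. Proposition 2.3 is proved.

**Irreversible collapse for weak layers.**

We first record an inequality in the spirit of Birkhoff's contraction theorem [4]. Let $Y\in[-1,1]$ and $W\in[e^{-a},e^a]$ be random variables, and put $y=\mathbb EY$ and $\tau=\tanh a$. Then
$$\frac{\mathbb E[WY]}{\mathbb EW}\le c:=\frac{y+\tau}{1+\tau y}\le\tau+(1-\tau^2)y.\tag{3.9}$$
Indeed, $|Y-c|\le1-cY$, so
$$\frac{\mathbb E[W(Y-c)]}{\cosh a}\le\mathbb E\big[Y-c+\tau|Y-c|\big]\le y-c+\tau(1-cy)=0.$$
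The gap in the second inequality of (3.9) is $\tau(1-\tau^2)y^2/(1+\tau y)\ge0$.

Now suppose $0<R<\pi/2$. Then $\cos R$ is the distance from the origin to the convex hull of the tokens, and it is Lipschitz in time. Fix a time at which it and all the $x_i$ are differentiable.

Write the nearest point of the hull as $\sum_i\lambda_ix_i=e\cos R$, with $\|e\|=1$ and convex weights $\lambda_i$. Then $\langle x_j,e\rangle\ge\cos R$ for all $j$, with equality when $\lambda_j>0$. Consequently
$$x_j=e\cos R+\nu_j\sin R,\qquad\|\nu_j\|\le1,\qquad\sum_i\lambda_i\nu_i=0,$$
and $\nu_i$ is a unit vector orthogonal to $e$ whenever $\lambda_i>0$. For such $i$, let $n_i=\nu_i\cos R-e\sin R$ be the outward normal of the cap, so that $\mathsf P_{x_i}e=-n_i\sin R$.

With $\lambda$ frozen, $\|\sum_i\lambda_ix_i(t)\|\ge\cos R(t)$, with equality at our fixed time. The two sides therefore have the same derivative there. Writing $p_{ij}$ for the attention weights, we get
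$$\dot R=\sum_i\lambda_i\langle\dot x_i,n_i\rangle\le k-\sin R\cos R\,\Big(1-\sum_i\lambda_i\sum_jp_{ij}\langle\nu_i,\nu_j\rangle\Big).\tag{3.10}$$

The attention scores split as
$$\langle x_i,Ax_j\rangle=\cos R\,\langle e,Ax_j\rangle+\sin R\cos R\,\langle\nu_i,Ae\rangle+\sin^2R\,\langle\nu_i,A\nu_j\rangle.$$
The first term does not depend on $i$, and the second cancels in the softmax. Hence $p_{ij}\propto\pi_jW_{ij}$ for one probability vector $\pi$, where $W_{ij}\in[e^{-a},e^a]$ and $a=\beta\sin^2R$. By (3.9),
$$\sum_jp_{ij}\langle\nu_i,\nu_j\rangle\le\tau+(1-\tau^2)\Big\langle\nu_i,\sum_j\pi_j\nu_j\Big\rangle.$$
The last term vanishes when averaged with the weights $\lambda_i$. So (3.10) gives
$$\dot R\le k-\sin R\cos R\,\big(1-\tanh(\beta\sin^2R)\big)=k-f(2R).$$

If $k\le k_c$, the right side is at most a constant times $|R-\theta_c/2|$. Grönwall's inequality applied to $(R-\theta_c/2)_+$ completes the proof of (b). ∎

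**Remark 3.1 (Consensus against repulsion).** Reversing time replaces $V$ by $-V$ and preserves the amplitude. So (a) also holds for $A=I$, $V=-I$. When $k>k_c$, any long prompt of distinct tokens can be brought arbitrarily close to a chosen point, and held there since the force is then small. When $k\le k_c$, a prompt with $R>\theta_c/2$ never reaches $R\le\theta_c/2$. For a given long prompt of this kind, the threshold for forcing consensus is therefore close to $k_c$, and tends to it as $n\to\infty$.

**Remark 3.2 (Other value matrices).** Replacing $I$ by $V$ changes the force on each token by at most $\|V-I\|_{\rm op}$. Both proofs allow a separate control for each token. Hence interpolation holds for $k>k_c+\|V-I\|_{\rm op}$, and collapse is irreversible for $k\le k_c-\|V-I\|_{\rm op}$.

**Remark 3.3 (Long prompts are necessary).** Let $A=I$. Two equal clusters pulled directly apart give equality in (1.1). Conversely, equality in (3.9) forces $Y=\pm1$ and $y=0$, so no other configuration does. For a fixed odd $n$, compactness then shows that the barrier at $R=\theta_c/2$ survives for some $k>k_c$. Thus $n_0$ must tend to infinity as $k\downarrow k_c$.

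## 4 Numerical Values of the Threshold

The angle $\theta_c$ is the unique root in $(0,\pi/2)$ of
$$\cos\theta\,\big(1+e^{-\beta(1-\cos\theta)}\big)=\beta\sin^2\theta.$$
Evaluating $f$ there gives the following values. The operator-norm threshold of [14] equals $1$ in every column.

| $\beta$ | $\to0$ | $1$ | $4$ | $16$ | $100$ |
|---|---|---|---|---|---|
| $k_c(\beta)$ | $0.500$ | $0.327$ | $0.188$ | $0.097$ | $0.039$ |

By (2.4), $\sqrt\beta\,k_c\to c_0\approx0.393$. In this model, a layer far below $\|V\|_{\rm op}$ can therefore have full control of the tokens. This gives a quantitative form of the observation that feed-forward layers counteract rank collapse [9].

## 5 Conclusion

For identity attention matrices, one explicit constant separates irreversible collapse from exact interpolation of long prompts, and it does not depend on the dimension. Our proof does not give useful bounds on the length $n_0$ or the depth $T$. It also leaves open the exact threshold for general $A$ and $V$, where the dynamics need not be a gradient flow. In that setting, does leaving consensus still suffice to reach every configuration?
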